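\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TTC}{\mathit{TTC}}
\DeclareMathOperator{\tp}{top}

\title{Characterizing top trading cycles in multi-center allocation:\\
agent-specific domains with common tops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CF} characterize the top-trading-cycles mechanism (TTC) for multi-center allocation problems by \emph{strategy-proofness}, \emph{pair efficiency}, \emph{internal fairness}, and \emph{external fairness}, when every strict preference can be reported. We replace their two fairness properties by one consequence of them, \emph{settled fairness}, and let each agent have his own set of admissible strict preferences. We assume \emph{common tops}: within any set of objects, the objects that can be ranked first are the same for all agents.

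Under this assumption we determine exactly the domains on which \emph{strategy-proofness}, \emph{settled fairness}, and the absence of envy cycles of at most $k$ agents characterize TTC, for every $k\geq2$ (Theorem~\ref{thm:main}). The case $k=2$ extends Cheng and Feng's theorem. With one agent per center, the result extends the domain characterization of \citet{GT} beyond common domains, where \emph{pair efficiency} and \emph{Pareto efficiency} turn out to need different conditions. Our condition is sufficient for Cheng and Feng's original four properties, but outside housing markets it need not be necessary for them.
\end{abstract}

\section{Introduction}
In a multi-center allocation problem, every agent and every object belongs to a center, and a center ranks only its own members. The model is due to \citet{EkiciMC}. It describes transplant programs that pool their organs, or departments that exchange their employees. When each center has one member, it is the housing market of \citet{SS}.

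The main theorem of \citet[Theorem~1]{CF} says that TTC is the only \emph{strategy-proof} and \emph{pair efficient} mechanism that is fair both within and across centers. It assumes that every agent may report every ranking. In applications some rankings are implausible or not allowed, and which ones may depend on the agent. A patient, for example, may accept as a fallback only an organ of higher grade than his own donor's. Such restrictions remove incentive constraints and may leave room for other mechanisms. \citet{GT} determine when they do, for housing markets in which all agents share one set of admissible preferences. We study the question for arbitrary centers and for sets that differ across agents.

\subsection{Overview of the paper}
We use a single fairness property. A group is \emph{settled} if outsiders cannot change its members' allotments and its members envy no outsider. \emph{Settled fairness} says that when everyone above an agent in his center belongs to a settled group, he does not envy anyone outside that group for an object of his own center. It follows from \emph{internal fairness} and \emph{external fairness}. In housing markets it is individual rationality.

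Our standing assumption on domains is \emph{common tops}. It holds whenever all agents share a domain. It also holds whenever each agent can rank each object first, however different the agents' domains are otherwise.

The decisive feature of a domain is which second choices it allows. Take a trading cycle that could arise in TTC. Draw an edge from participant $i$ to participant $j$ if $i$ can rank his own target first and $j$'s target second. The \emph{$k$-swap condition} requires every such graph to contain a directed cycle of length at most $k$. We show that this condition is necessary and sufficient for TTC to be the only \emph{strategy-proof} and \emph{settled fair} mechanism without envy cycles of at most $k$ agents (Theorem~\ref{thm:main}).

For \emph{pair efficiency}, then, each trading cycle needs just one pair of participants who can rank each other's targets second. For \emph{Pareto efficiency}, only trades between two agents need to be checked. The two requirements differ in general (Example~\ref{ex:gap}). On a common domain they coincide, and they concern only pairs of objects from different centers (Theorem~\ref{thm:common}). Under the $k$-swap condition, lotteries yield no further mechanism (Theorem~\ref{thm:random}).

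\subsection*{Organization}
Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the characterizations. Section~\ref{sec:relation} compares \emph{settled fairness} with two properties of \citet{CF}, and gives a counterexample to their Theorem~3. Section~\ref{sec:con} concludes. Three short proofs are in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}
The closest papers are \citet{CF} and \citet{GT}. Both descend from the characterization of TTC by \citet{Ma} and its strengthening to \emph{pair efficiency} by \citet{Ekici}. \citet{EYa,EYb} pursue a different line, in which efficiency is replaced by a condition on pairs exchanging their endowments.

\subsection*{Fairness}
\emph{External fairness} adapts the justness of \citet{Morrill}. \emph{Settled fairness} isolates what is used in Claim~1 of \citet{CF}. It is similar in spirit to the recursive respect for top priorities of \citet{AC}.

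\subsection*{Restricted domains}
In housing markets, Ma's characterization fails for single-peaked preferences \citep{Bade} and holds for single-dipped ones \citep{Tamura,HZ}. The role of being able to move one's endowment up in a ranking goes back to \citet{Ma} and \citet{Sonmez}. \citet{GT} prove that, on a common domain, the characterizations of Ma and of Ekici each hold if and only if the domain satisfies their \emph{top-two condition}: any two objects that can be ranked first within a set can also be ranked first and second within it, in both orders. \citet{DRSS} study random mechanisms on domains where the top positions are unrestricted.

We borrow three ideas. The induction on the length of a trading cycle comes from \citet{Ekici} and \citet{CF}. From \citet{GT} we take the idea of replacing a trade by a longer one when no outside group can trade on its own, and the use of a maximal set on which the domain condition fails. Their construction needs an agent who cannot rank his endowment second. With agent-specific domains, uniqueness can fail although there is no such agent. Our construction therefore starts from a trading cycle of any length, and decides who loses his target by following the reported second choices.

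\section{Model}\label{sec:model}
\subsection{Problems and domains}
Let $C$ be a finite set of centers. Center $c$ has a set $N_c$ of agents, a set $O_c$ of objects with $|O_c|=|N_c|\geq1$, and a strict priority $\succ_c$ over $N_c$. These sets partition the finite sets $N$ and $O$, and $n\equiv|N|\geq2$. Agent $i$'s center is $c(i)$. Agent $h$ is \emph{above} $i$, and $i$ is \emph{below} $h$, if they share a center $c$ and $h\succ_c i$. An \emph{allocation} is a bijection from $N$ to $O$. In a \emph{housing market} each center has one agent, and $o_i$ denotes the object of $i$'s center.

For a strict preference $Q$ over $O$ and a nonempty $M\subseteq O$, let $\tp(Q,M)$ be the best object in $M$. Each agent $i$ has a nonempty set $\D_i$ of admissible strict preferences, and $\D\equiv\prod_i\D_i$ is the \emph{domain}. It is \emph{common} if all $\D_i$ are equal.
\medskip

\noindent\textbf{Common tops}. For each nonempty $M\subseteq O$, the set $T(M)\equiv\{\tp(Q,M)\mid Q\in\D_i\}$ does not depend on $i$.

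\subsection{Mechanisms and their properties}
A \emph{mechanism} $f$ assigns an allocation $f(R)$ to each $R\in\D$. Agent $i$ \emph{envies} $j$ at $f(R)$ if $R_i$ ranks $f_j(R)$ strictly above $f_i(R)$. Agent $j$ \emph{can obtain} $o$ at $R$ if $f_j(Q,R_{-j})=o$ for some $Q\in\D_j$. An \emph{envy cycle} is a cyclic list of distinct agents, each of whom envies the next. The following properties are required at every $R\in\D$.
\medskip

\noindent\textbf{Strategy-proofness}. No agent can obtain an object that he strictly prefers to his allotment.
\medskip

\noindent\textbf{$k$-efficiency} ($k\geq2$). There is no envy cycle of at most $k$ agents.
\medskip

The case $k=2$ is \emph{pair efficiency}, and $k=n$ is \emph{Pareto efficiency}. The next properties are those of \citet{CF}.
\medskip

\noindent\textbf{Internal fairness}. No agent envies an agent below him. \emph{Weak internal fairness} requires this only when the envied object belongs to their center.
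\medskip

\noindent\textbf{External fairness}. If $i$ envies $j$, $c(j)\neq c(i)$, and $f_j(R)\in O_{c(i)}$, then $j$ can obtain the allotment of some agent above $i$.
\medskip

Call $S\subseteq N$ \emph{settled} at $R$ if
\begin{itemize}
\item[(S1)] $f_i(R')=f_i(R)$ for each $i\in S$ and each $R'\in\D$ with $R'_S=R_S$; and
\item[(S2)] at $f(R)$, no member of $S$ envies an agent outside $S$.
\end{itemize}

\noindent\textbf{Settled fairness}. If $S$ is settled at $R$ and contains every agent above $i$, then $i$ envies no agent $j\notin S$ with $f_j(R)\in O_{c(i)}$.

\begin{lemma}\label{lem:weaker}
On any domain, weak internal fairness and external fairness together imply settled fairness.
\end{lemma}

The empty set is always settled. In a housing market, \emph{settled fairness} and \emph{external fairness} therefore both say that each $i$ weakly prefers his allotment to $o_i$, while \emph{internal fairness} is vacuous.

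\subsection{Top Trading Cycles}
A \emph{market} is a set $M\subseteq O$ together with the set $N(M)$ that contains the $|M\cap O_c|$ lowest agents of each center $c$. The highest of these agents in center $c$ is its \emph{head} in $M$. Given a profile $R$, each head $i$ points to $\tp(R_i,M)$, and each object in $M$ points to the head of its center. A \emph{cycle of $M$} is a cycle of this graph, and a \emph{loop} is a cycle with one agent. To \emph{execute} a cycle is to give its agents the objects they point to and remove them. This leaves a smaller market.

Starting from $O$ and executing cycles until nothing remains gives $\TTC(R)$. A cycle persists until it is executed, so neither the cycles nor the outcome depend on the order of execution. TTC is defined for all strict profiles, and on them it is \emph{strategy-proof} and \emph{Pareto efficient} \citep{Papai}.

\begin{lemma}\label{lem:take}
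Let $\D$ have common tops, and let $R$ be a profile of preferences from $\bigcup_i\D_i$. If $o$ is an object of agent $h$'s cycle in $\TTC(R)$, then $\TTC_h(Q,R_{-h})=o$ for some $Q\in\D_h$.
\end{lemma}

\begin{proposition}\label{prop:ttc}
TTC is internally fair at every strict profile. On a domain with common tops it is also externally fair, and hence settled fair.
\end{proposition}

\section{Main characterizations}\label{sec:main}
\subsection{The swap condition}
Let $\D$ have common tops. A market is \emph{reachable} if it can be obtained from $O$ by repeatedly deleting from the current set $M'$ one object of $T(M')$. Every market that arises while running TTC at a profile in $\D$ is reachable, since the objects of a cycle can be deleted one at a time.

A \emph{potential cycle} in $M$ is a cyclically ordered set $I$ of at least two heads in $M$, with a \emph{target}
\[
x_i\in T(M)\cap O_{c(i^+)}\qquad\text{for each } i\in I.
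\]
Here $i^+$ and $i^-$ are the successor and predecessor of $i$ in $I$. Its \emph{second-choice graph} has vertex set $I$. For $i\neq j$, it has the edge $i\to j$ if some preference in $\D_i$ ranks $x_i$ first and $x_j$ second within $M$. Such a preference is a \emph{witness} for the edge.
\medskip

\noindent\textbf{The $k$-swap condition}. For each potential cycle in each reachable market, the second-choice graph has a directed cycle of length at most $k$.

\begin{theorem}\label{thm:main}
Let $k\geq2$ and let $\D$ have common tops. TTC is the only mechanism on $\D$ that satisfies \textbf{strategy-proofness}, \textbf{$k$-efficiency}, and \textbf{settled fairness} if and only if $\D$ satisfies the $k$-swap condition.
\end{theorem}

Together with Lemma~\ref{lem:weaker} and Proposition~\ref{prop:ttc}, this gives the following.

\begin{corollary}\label{cor:CF}
Let $\D$ have common tops and satisfy the $2$-swap condition. A mechanism on $\D$ satisfies strategy-proofness, pair efficiency, (weak) internal fairness, and external fairness if and only if it is TTC.
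\end{corollary}

On the unrestricted domain every second-choice graph is complete, so Corollary~\ref{cor:CF} contains Theorem~1 of \citet{CF}.

Say that $\D$ satisfies the \emph{bilateral condition} if the graph of each two-agent potential cycle in each reachable market has both edges. Every $k$-swap condition implies it. In turn, it implies that for each potential cycle in a reachable market,
\begin{equation}\label{eq:back}
i\to i^-\text{ is an edge for each }i\in I.
\end{equation}
To see this, apply it to the two-agent potential cycle in which $i$ has target $x_i$ and $i^+$ has target $x_{i^-}$. The edges in \eqref{eq:back} form a directed cycle, so the bilateral condition is equivalent to the $n$-swap condition.

\begin{corollary}\label{cor:pareto}
Let $\D$ have common tops. TTC is the only strategy-proof, Pareto efficient, and settled fair mechanism on $\D$ if and only if $\D$ satisfies the bilateral condition.
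\end{corollary}

The next two examples are housing markets with $N=\{1,\ldots,n\}$ in which every agent can rank every object first. In this case only $M=O$ needs to be checked. Indeed, a potential cycle in $M$ is also one in $O$, and its edges in $O$ are edges in $M$.

\begin{example}\label{ex:gap}
Let $\D_i$ consist of the preferences that rank $o_i$ first or second. In $O$, each second-choice graph has only the edges \eqref{eq:back}. The $k$-swap condition thus holds exactly when $k\geq n$. For $n\geq3$, Ma's characterization holds on this domain and Ekici's fails. By \citet{GT}, this cannot happen on a common domain.\hfill$\diamond$
\end{example}

\begin{example}
Let $\D_i$ consist of the preferences in which each object ranked strictly between the first choice and $o_i$ has an index greater than $i$. If indices are quality grades, any fallback must be of higher grade than one's own object. The edges \eqref{eq:back} are present. In a potential cycle of three or more agents, the member $i$ with the lowest index also has the edge $i\to i^+$. So the $2$-swap condition holds. Yet $\D_i$ violates the top-two condition for every $i\geq3$, as such an agent cannot rank $o_1$ first and $o_2$ second.\hfill$\diamond$
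\end{example}

\subsubsection{Proof of Theorem~\ref{thm:main}: sufficiency}\label{sec:suff}
TTC has the three properties by \citet{Papai} and Proposition~\ref{prop:ttc}. Assume the $k$-swap condition and let $f$ have the three properties. We use induction on the number of executed cycles.

Suppose that executing some cycles leaves the market $M$. Let $S\equiv N\setminus N(M)$, and fix the reports $R_S$ that produced these cycles. The induction hypothesis is that $f$ gives the members of $S$ their TTC allotments at every profile extending $R_S$. It is trivial for $M=O$. Under it, at each such profile the agents in $N(M)$ receive the objects in $M$. Moreover $S$ is settled, because each of its members receives his best object in a superset of $M$.

\begin{claim}\label{cl:exec}
At each $R\in\D$ extending $R_S$, every agent in a cycle of $M$ receives under $f$ the object he points to.
\end{claim}

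A cycle depends only on the reports of its members. So Claim~\ref{cl:exec} gives the induction hypothesis after one more cycle, and hence $f=\TTC$.

\begin{proof}[Proof of Claim~\ref{cl:exec}]
We use induction on the number of agents in the cycle, over all profiles extending $R_S$. Suppose first that a head $i$ points to an object of his own center. If he does not receive it, he envies its holder, who is outside $S$. Every agent above $i$ is in $S$, so \emph{settled fairness} fails.

Now consider a cycle with agent set $I$, $|I|\geq2$, in which $i$ points to $x_i$. It is a potential cycle in a reachable market. Call a profile \emph{aligned} if it agrees with $R$ outside $I$ and each $i\in I$ ranks $x_i$ first in $M$. Call $i\in I$ \emph{denied} if he does not receive $x_i$. We record two facts about an aligned profile and an edge $i\to j$.

\emph{(A) If $i$ reports a witness for $i\to j$, he receives $x_i$ or $x_j$.} By common tops, $i$ can instead rank $x_j$ first in $M$. This creates the cycle $i\to x_j\to j^+\to\cdots\to i$, which omits $j$ and is shorter. So $i$ can obtain $x_j$. Since his allotment lies in $M$, \emph{strategy-proofness} gives (A).

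\emph{(B) If $i$ is denied and then switches to a witness for $i\to j$, the new profile is aligned and $j$ is denied at it.} By \emph{strategy-proofness}, $i$ is still denied. By (A), he receives $x_j$.

Suppose that some agent is denied at $R$. Let $p_1\to\cdots\to p_\ell\to p_1$ be a directed cycle of the second-choice graph with $\ell\leq k$. Applying (B) along the edges \eqref{eq:back}, we reach an aligned profile at which $p_1$ is denied. Then apply (B) along the $\ell$ edges of this directed cycle in turn. At the resulting profile, $p_1$ is denied and each $p_m$ reports a witness for $p_m\to p_{m+1}$ (indices mod $\ell$). By (A), $p_1$ receives $x_{p_2}$. So $p_2$ is denied and receives $x_{p_3}$, and so on. Each $p_{m+1}$ then envies $p_m$, contradicting \emph{$k$-efficiency}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}: necessity}\label{sec:nec}
Suppose that the $k$-swap condition fails. Choose a reachable market $M$ and a violating potential cycle $I$ in it, with $|I|$ as small as possible. Its second-choice graph $G$ has no directed cycle of length at most $k$. If $|I|>2$, the bilateral condition holds, and so does \eqref{eq:back}.

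\paragraph{Construction.}
Let $B\equiv N\setminus N(M)$. Since $M$ is reachable and tops are common, there are admissible reports $R^*_B$ under which the members of $B$ leave one at a time in loops, and $M$ remains. Let
\[
Z\equiv\{x_i\mid i\in I\},\qquad L\equiv M\setminus Z,
\]
so that $N(L)=N(M)\setminus I$. If $L\neq\emptyset$, fix $y\in T(L)$ and let $z$ be the head in $L$ of the center of $y$. If $L=\emptyset$, there is no agent $z$, and everything said about him is void.

Fix a nonempty set $Y\subseteq Z$. For the present theorem we take $Y=Z$. This choice is used only in Claim~\ref{cl:eff}, and Theorem~\ref{thm:common} will use another.

When each $i\in I$ ranks $x_i$ first in $M$, define a map $\sigma$ from $I\cup\{z\}$ to itself by
\[
\sigma(i)=\begin{cases}j&\text{if $R_i$ ranks $x_j$ second in $M$,}\\ z&\text{if $R_i$ ranks an object of $L$ second in $M$,}\end{cases}
\]
\[
\sigma(z)=\begin{cases}j&\text{if }\tp(R_z,L\cup Y)=x_j,\\ z&\text{if }\tp(R_z,L\cup Y)\in L.\end{cases}
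\]
Each value $\sigma(h)$ depends only on $R_h$. A cycle of $\sigma$ that avoids $z$ is a directed cycle of $G$. Let $E$ be the set of profiles $R\in\D$ such that
\begin{itemize}
\item[(E1)] $R_B=R^*_B$, and each $i\in I$ ranks $x_i$ first in $M$;
\item[(E2)] no cycle of the market $L$ avoids $z$; and
\item[(E3)] $\sigma$ has exactly one cycle, with agent set $\Gamma$, and $\Gamma\neq\{z\}$.
\end{itemize}
Condition (E2) depends only on the reports of $N(L)\setminus\{z\}$.

When (E1) and (E3) hold and $z\in\Gamma$, let $u\in\Gamma$ be the agent with $\sigma(u)=z$. Let $R^u$ be the profile obtained from $R$ by replacing $R_z$ with $R_u$. It need not lie in $\D$. Put $\hat R\equiv R^u$ if $R\in E$ and $z\in\Gamma$, and $\hat R\equiv R$ otherwise. Define
\[
g_h(R)\equiv\begin{cases}\TTC_{\sigma(h)}(\hat R)&\text{if $R\in E$ and $h\in\Gamma$,}\\ \TTC_h(\hat R)&\text{otherwise.}\end{cases}
\]
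Since $\sigma$ permutes $\Gamma$, this is an allocation. Outside $E$ it equals $\TTC(R)$.

Let $R\in E$. By (E1), $\TTC(\hat R)$ gives $x_i$ to each $i\in I$. If $z\in\Gamma$, then by (E2) it gives $z$ the object $\tp(R_u,L)$, which is $u$'s second choice in $M$. So at $g(R)$:
\begin{itemize}
\item each $i\in I\setminus\Gamma$ receives $x_i$;
\item each $i\in I\cap\Gamma$ receives his second choice in $M$, and his predecessor under $\sigma$ on $\Gamma$ receives $x_i$;
\item if $z\in\Gamma$, he receives $\tp(R_z,L\cup Y)$.
\end{itemize}

\begin{claim}\label{cl:diff}
$g\neq\TTC$.
\end{claim}
\begin{proof}
On $E$, some $i\in I$ does not receive $\TTC_i(R)=x_i$. It remains to find a profile in $E$. Impose (E1). Let everyone in $N(L)\setminus\{z\}$ rank $y$ first in $L$, which gives (E2). Let $z$ rank an object of $Y$ first in $M$, so that $\sigma(z)\in I$. Common tops makes these reports available.

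If $|I|=2$, then $G$ has no directed cycle. Hence $L\neq\emptyset$ and every cycle of $\sigma$ contains $z$, which gives (E3). If $|I|>2$, let each $i\in I$ report a witness for $i\to i^-$. Then (E3) holds with $\Gamma=I$.
\end{proof}

\begin{claim}\label{cl:menu}
Fix an agent $h$ and $R_{-h}$, and let $Q$ range over $\D_h$. Then $g_h(Q,R_{-h})=\TTC_h(Q,R_{-h})$ for all $Q$, except possibly in the following cases.
\begin{itemize}
\item[(a)] $h\in I$, the other agents' reports comply with (E1), (E2) holds, and no cycle of $\sigma$ avoids $h$. Then every cycle of $M$ contains $h$, and $g_h(Q,R_{-h})=\tp(Q,M\setminus\{x_h\})$ for all $Q$.
\item[(b)] $h=z$, (E1) and (E2) hold, and no cycle of $\sigma$ avoids $z$. Then $g_z(Q,R_{-z})=\tp(Q,L\cup Y)$ for all $Q$.
\item[(c)] $h\in N(L)\setminus\{z\}$, (E1) and (E3) hold with $z\in\Gamma$, and (E2) holds for some report of $h$. Then $g_h(Q,R_{-h})=\TTC_h(Q,R^u_{-h})$ for all $Q$.
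\end{itemize}
In particular, $g$ is strategy-proof.
\end{claim}
\begin{proof}
If $g_h$ and $\TTC_h$ differ at some $(Q,R_{-h})$, this profile lies in $E$. Moreover, either $h\in\Gamma$, or $z\in\Gamma$ and $h\in N(L)\setminus\{z\}$. So one of the three cases applies.

(a) Suppose that a cycle of $M$ avoids $h$. It avoids all of $I$, since the pointers from $I\setminus\{h\}$ lead to $h$. Its agents and objects thus belong to centers with no member in $I$, and it is also a cycle of $L$. By (E2) it contains $z$. Then $\tp(R_z,M)\in L$, so $\sigma(z)=z$ is a cycle of $\sigma$ avoiding $h$, a contradiction.

Hence every cycle of $M$ contains $h$. If $\tp(Q,M)\neq x_h$, the profile is outside $E$, and TTC gives $h$ the object $\tp(Q,M)$. If $\tp(Q,M)=x_h$, the profile is in $E$ with $h\in\Gamma$, and $h$ receives his second choice in $M$.

(b) If $\tp(Q,L\cup Y)\in Y$, the profile is in $E$ with $z\in\Gamma$, and $z$ receives this object. Otherwise (E3) fails and $g$ equals TTC. After $B$ and $I$ leave, (E2) ensures that $z$ receives $\tp(Q,L)=\tp(Q,L\cup Y)$.

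(c) If (E2) holds at $(Q,R_{-h})$, the formula is the definition of $g_h$. Otherwise $g$ equals TTC, and some cycle of $L$ avoids $z$. This cycle contains $h$, or else (E2) would fail for all of $h$'s reports. TTC executes it whatever $z$ reports, so the formula holds again.

In each case $h$ either receives his best object in a fixed set, or faces TTC with the other reports fixed. So he cannot gain by misreporting.
\end{proof}

\begin{claim}\label{cl:eff}
Let $R\in E$. If $z\notin\Gamma$, every envy cycle at $g(R)$ has more than $k$ agents. If $z\in\Gamma$, every envy cycle lies in $N(M)$ and contains $z$. In particular, $g$ is $k$-efficient when $Y=Z$.
\end{claim}
\begin{proof}
Outside $\Gamma$, preferences and allotments are those of $\hat R$ and $\TTC(\hat R)$. Since TTC is \emph{Pareto efficient}, every envy cycle meets $\Gamma$. No member of $B$ envies a member of $N(M)$, so the envy cycle lies in $N(M)$. Within $N(M)$, a member of $I\cap\Gamma$ envies only his predecessor on $\Gamma$.

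If $z\notin\Gamma$, the envy cycle must therefore be $\Gamma$ in reverse. Here $\Gamma$ is a directed cycle of $G$, so it has more than $k$ agents. If $z\in\Gamma$, following predecessors shows that the envy cycle contains $z$. When $Y=Z$ this is impossible, as $z$ receives $\tp(R_z,M)$.
\end{proof}

\begin{claim}\label{cl:fair}
$g$ is settled fair.
\end{claim}
\begin{proof}
Let $R\in\D$ and let $S$ be settled at $R$ under $g$. For each agent $h$, let $e_h\in O_{c(h)}$ be the object that points to $h$ in his cycle of $\TTC(\hat R)$. Let $\pi(h)$ be the agent who receives $e_h$ at $g(R)$. Then $h\mapsto e_h$ is a bijection and $\pi$ is a permutation of $N$. The main step is to show that
\begin{equation}\label{eq:closed}
h\notin S\quad\Longrightarrow\quad\pi(h)\notin S.
\end{equation}
By (S1), it suffices to find a change of reports outside $S$ that gives $e_h$ to $h$.

\emph{Step 1: unless case (b) of Claim~\ref{cl:menu} applies, $h$ can obtain $e_h$ on his own.}

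In case (a), $h$'s cycle in $\TTC(\hat R)$ is a cycle of $M$. This follows from Claim~\ref{cl:menu} if $\hat R=R$, and from (E1) otherwise. Thus $e_h\in T(M)$. Also $e_h\neq x_h$, as they belong to different centers. So $h$ obtains $e_h$ by ranking it first in $M$.

In case (c), $h$ has the same cycle in $\TTC(\hat R)$ as in $\TTC(R^u)$. Indeed, either $\hat R=R^u$, or (E2) fails and $h$ lies on a cycle of $L$ that avoids $z$. Apply Lemma~\ref{lem:take} to $R^u$.

If none of the three cases applies, $h$ has the same cycle in $\TTC(\hat R)$ as in $\TTC(R)$. Indeed, if $\hat R\neq R$, all of $N(L)$ falls under (b) or (c), so $h\in B\cup I$ and (E1) fixes his cycle. Apply Lemma~\ref{lem:take} to $R$.

\emph{Step 2: \eqref{eq:closed} holds in case (b).}

Let $z\notin S$. We first show that $I\cap S=\emptyset$. If $R\notin E$, each $i\in I$ holds $x_i$. Agent $z$ can obtain any object of $Y$, so its holder is outside $S$. If $R\in E$, then $z\in\Gamma$ and each member of $I\cap\Gamma$ envies his predecessor on $\Gamma$, so (S2) gives $\Gamma\cap S=\emptyset$.

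In both situations $I\setminus S\neq\emptyset$, and each $i\in I\cap S$ holds $x_i=e_{i^+}$, that is, $i=\pi(i^+)$. If $I\cap S$ were nonempty, some $i\in I\cap S$ would have $i^+\notin S$, contradicting Step~1. Hence $I\cap S=\emptyset$.

By (E2), $z$'s cycle in $\TTC(\hat R)$ is a cycle of $L$, so $e_z\in T(L)$. Let each $i\in I$ switch to ranking $e_i=x_{i^-}$ first in $M$, and let $z$ switch to ranking $e_z$ first in $L$. Only agents outside $S$ have changed their reports. The new profile violates (E1), so $g$ equals TTC there. The members of $B$, then those of $I$, and then $z$ leave in loops. Thus $z$ receives $e_z$, which completes the proof of \eqref{eq:closed}.

\emph{Step 3: if $h=i$ or $h$ is below $i$, then $i$ weakly prefers $g_i(R)$ to $e_h$.}

If $R\notin E$ or $i\notin\Gamma$, then $\hat R_i=R_i$, agent $i$ receives $\TTC_i(\hat R)$, and $e_h$ is still present when he leaves. Otherwise, either $i\in I\cap\Gamma$ and $e_h\in M\setminus\{x_i\}$, or $i=z$ and $e_h\in L$. In both cases $i$ receives his best object in a set containing $e_h$.

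To conclude, suppose that $i$ envies $j\notin S$ and that $g_j(R)=e_h\in O_{c(i)}$. By Step~3, $h$ is above $i$. By \eqref{eq:closed}, the permutation $\pi$ maps $N\setminus S$ onto itself, so $h=\pi^{-1}(j)\notin S$. Thus $S$ does not contain every agent above $i$.
\end{proof}

Claims~\ref{cl:diff}--\ref{cl:fair}, with $Y=Z$, complete the proof of Theorem~\ref{thm:main}.

\subsection{Common domains}
On a common domain the swap condition has a simple form. When it fails, the alternative mechanism can also be made \emph{Pareto efficient} and \emph{internally fair}.
\medskip

\noindent\textbf{The cross-center top-two condition}. For each nonempty $M\subseteq O$ and all $a,b\in T(M)$ from different centers, some admissible preference ranks $a$ first and $b$ second within $M$.

\begin{theorem}\label{thm:common}
On a common domain, the following are equivalent.
\begin{itemize}
\item[(i)] The cross-center top-two condition holds.
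\item[(ii)] TTC is the only strategy-proof, pair efficient, and settled fair mechanism.
\item[(iii)] TTC is the only strategy-proof, Pareto efficient, internally fair, and settled fair mechanism.
\end{itemize}
\end{theorem}

For housing markets this is the result of \citet{GT}. With larger centers, (i) is weaker than their condition. For instance, place each center's objects on a line of its own, and admit all preferences that are single-peaked within each center. Then (i) holds, while the top-two condition fails as soon as one center has three objects.

\subsubsection{Proof of Theorem~\ref{thm:common}}
Under (i) all second-choice graphs are complete, so Theorem~\ref{thm:main} gives (ii). By Proposition~\ref{prop:ttc}, (ii) implies (iii).

Suppose that (i) fails for $a$, $b$, and $M$, and take $M$ maximal for this $a$ and $b$. Let $M'\supsetneq M$. No admissible preference ranks $a$ first and $b$ second in $M'$. By maximality, one of the two is therefore not in $T(M')$. A preference that ranks that object first in $M$ has its top in $M'$ outside $M$. So $T(M')\setminus M\neq\emptyset$ for every $M'\supsetneq M$, and $M$ is reachable.

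The heads of the two centers form a potential cycle $I$ with targets $a$ and $b$, and its graph lacks an edge. Apply the construction of Section~\ref{sec:nec} to it. Write $I=\{v,w\}$ with $c(v)\neq c(z)$, and take $Y=\{x_v\}$. By Claims~\ref{cl:diff}, \ref{cl:menu}, and~\ref{cl:fair}, $g$ differs from TTC and is \emph{strategy-proof} and \emph{settled fair}. At $R\in E$ there are two possibilities for the cycle of $\sigma$. In each we list the envy of $v$, $w$, and $z$ toward members of $N(M)$.
\begin{itemize}
\item It is $z\to v\to z$. Then $w$ envies nobody, $z$ envies at most $w$, and $v$ envies only $z$.
\item It is $z\to v\to w\to z$. Then $R_v$ ranks $x_v$ first and $x_w$ second in $M$. So no admissible preference ranks $x_w$ first and $x_v$ second. As $\tp(R_z,M\setminus\{x_w\})=x_v$, it follows that $\tp(R_z,M)=x_v$. Hence $z$ envies nobody, $v$ envies only $z$, and $w$ envies only $v$.
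\end{itemize}
No envy cycle in $N(M)$ contains $z$, so $g$ is \emph{Pareto efficient} by Claim~\ref{cl:eff}.

The list also shows that none of $v$, $w$, and $z$ envies an agent below him. Any other agent who is above one of these three belongs to $B$, and envies nobody in $N(M)$. For the remaining pairs, preferences and allotments are those of $\hat R$ and $\TTC(\hat R)$, and Proposition~\ref{prop:ttc} applies. Thus $g$ is \emph{internally fair}, and (iii) fails.

\subsection{Lotteries}
A \emph{random mechanism} assigns a lottery over allocations to each profile. It is \emph{strategy-proof} if, under each agent's true preference, his lottery from reporting truthfully first-order stochastically dominates his lottery from any other report. We require \emph{$k$-efficiency} and \emph{settled fairness} of every allocation that has positive probability. Here (S1) means that each member of $S$ receives one fixed object with probability one, whatever the agents outside $S$ report.

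\begin{theorem}\label{thm:random}
Let $k\geq2$ and let $\D$ have common tops. TTC is the only strategy-proof, $k$-efficient, and settled fair random mechanism on $\D$ if and only if $\D$ satisfies the $k$-swap condition.
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, repeat Section~\ref{sec:suff}. Let the induction hypothesis and Claim~\ref{cl:exec} hold with probability one, and call $i$ denied if he misses $x_i$ with positive probability. The argument for loops applies to each allocation in the support.

In (A), agent $i$ can obtain $x_j$ with probability one, and his allotment lies in $M$. By stochastic dominance he receives $x_i$ or $x_j$ with probability one. In (B), if $i$ received $x_i$ with probability one after the switch, his original lottery would not dominate the new one. So he receives $x_j$ with positive probability, and $j$ is denied. At the final profile, take an allocation in the support at which $p_1$ misses $x_{p_1}$. By (A), it contains the same envy cycle as before.
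\end{proof}

\section{Relation to external fairness and the center lower bound}\label{sec:relation}
\subsection{External fairness}
In housing markets, \emph{settled fairness} and \emph{external fairness} coincide, so the $2$-swap condition in Corollary~\ref{cor:CF} is also necessary. With larger centers it need not be.

\begin{example}\label{ex:EF}
There are three centers. Agent $1$'s center has object $a$, and agent $2$'s has $b$. The third has agents $3\succ4$ and objects $m$ and $o$. The common domain consists of
\[
(a,m,b,o),\quad(m,a,b,o),\quad(m,b,a,o),\quad(b,m,a,o).
\]
The $2$-swap condition fails for the potential cycle $\{1,2\}$ in $O$. Nevertheless, any $f$ with the four properties of Corollary~\ref{cor:CF} is TTC.

By Lemma~\ref{lem:weaker} with $S=\emptyset$, none of agents $1$, $2$, and $3$ receives $o$, so agent $4$ does. Let agent $1$ report $(b,m,a,o)$ and agent $2$ report $(a,m,b,o)$. If agent $1$ receives $a$, these two envy each other. If he receives $m$, agent $4$ envies him, so by \emph{external fairness} he can obtain agent $3$'s allotment. By \emph{strategy-proofness} that allotment is not $b$. Then agent $2$ holds $b$, and again $1$ and $2$ envy each other. So agent $1$ receives $b$, and by symmetry agent $2$ receives $a$.

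In every other potential cycle in a reachable market, each member lies on a directed cycle of length two in the second-choice graph. The proof of Claim~\ref{cl:exec} then applies without \eqref{eq:back}, and $f=\TTC$.\hfill$\diamond$
\end{example}

\subsection{The center lower bound}
The \emph{center lower bound} requires each agent to weakly prefer his allotment to the worst object of his own center. Theorem~3 of \citet{CF}, whose proof is omitted there, states that it can replace \emph{external fairness} in their main theorem. This would suggest another way to weaken fairness. However, that statement fails already with three agents and unrestricted preferences.

\begin{example}
One center has agents $1\succ2$ and objects $a$ and $b$. The other has agent $3$ and object $d$. Call a profile \emph{special} if, for some labeling $\{s,t\}=\{a,b\}$, agents $1$ and $3$ both rank $t$ first and agent $2$ prefers $d$ to $s$. At such a profile, let $f$ give $t$ to agent $3$, let agent $1$ choose from $\{s,d\}$, and give the remaining object to agent $2$. Elsewhere let $f=\TTC$.

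At a special profile TTC gives $t$ to agent $1$, so $f\neq\TTC$. The outcome there is that of the serial dictatorship with order $3,1,2$. Hence $f$ is \emph{Pareto efficient} and \emph{internally fair}. It meets the \emph{center lower bound}: TTC does, and at a special profile agent $3$ has his first choice while agents $1$ and $2$ weakly prefer their allotments to $s$.

For \emph{strategy-proofness}, it suffices to consider an agent who can make the profile special, given the other reports. Agent $1$ then always receives his reported best object in $\{s,d\}$. Agent $3$ always receives his reported first choice. Agent $2$ always receives $s$ if agent $1$ prefers $d$ to $s$, and otherwise receives his reported best object in $\{s,d\}$.\hfill$\diamond$
\end{example}

\section{Conclusion}\label{sec:con}
On domains with common tops, whether incentives, efficiency, and \emph{settled fairness} single out TTC depends only on short cycles in the second-choice graphs. Two questions remain open. One is to treat domains without common tops. The other is to find the exact domain condition for \emph{internal fairness} and \emph{external fairness} when centers have several members. Example~\ref{ex:EF} shows that it is strictly weaker than the $2$-swap condition.

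\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:weaker}}
Let $S$ be settled at $R$ and contain every agent above $i$. Suppose that $i$ envies $j\notin S$ and $f_j(R)\in O_{c(i)}$. If $c(j)=c(i)$, then $j$ is below $i$, contradicting \emph{weak internal fairness}. Otherwise, by \emph{external fairness}, $j$ can obtain the allotment of an agent above $i$. That agent is in $S$, contradicting (S1).

\subsection{Proof of Lemma~\ref{lem:take}}
Fix a run of TTC at $R$, and let $M$ be the market in which $h$'s cycle is executed. Some agent points to $o$ there, so $o\in T(M)$. Choose $Q\in\D_h$ with $\tp(Q,M)=o$. The earlier cycles do not involve $h$, so they can also be executed at $(Q,R_{-h})$. In $M$, agent $h$ then points to $o$, and the pointers from $o$ lead back to $h$. So he receives $o$.

\subsection{Proof of Proposition~\ref{prop:ttc}}
The agents of a center leave in order of priority, each with his best remaining object. This gives \emph{internal fairness}.

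Suppose that $i$ envies $j$, who receives $o\in O_{c(i)}$. Then $o$ is removed before $i$ leaves. So the agent $h$ to whom $o$ points in $j$'s cycle is above $i$. Agent $h$'s allotment is an object of the same cycle, and by Lemma~\ref{lem:take} agent $j$ can obtain it. This gives \emph{external fairness}, and Lemma~\ref{lem:weaker} gives \emph{settled fairness}.

\end{document}
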